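# Bounded quantum rate and unbounded classical rate in zero-error function computation with side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob observe correlated sources $X$ and $Y$, and Bob must recover $f(X,Y)$ with zero error from a classical or quantum message sent by Alice. Meng and Ramamoorthy showed that the asymptotic quantum rate can be exponentially smaller than the classical rates. They left open whether an asymptotic advantage can occur when there is none for a single instance. We show that it can, and that the classical rates are not bounded by any function of the quantum rate. For every integer $q\ge3$ and every $\epsilon>0$, we construct a problem with finite alphabets and uniform $X$ whose single-instance fixed length classical and quantum rates both equal $\log_2 q$. Its asymptotic classical rates, for fixed and variable length codes, are at least $\log_2 q-\epsilon$. Its asymptotic quantum rate is at most $1+\epsilon$, without shared entanglement. The $m$-instance confusion graph of this problem is a strong product, and the alphabets are very large. A second construction applies to every function with a given confusion graph, including the OR product case. It has no single-instance advantage and an exponential asymptotic advantage over fixed length codes.

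## I. Introduction

A receiver in a network often needs only a function of remote data, and often holds correlated data of its own. The basic model of this situation is function computation with side information. Alice observes $X$, Bob observes $Y$, and Alice sends one message from which Bob must determine $f(X,Y)$. When no error is allowed, the classical problem is one of graph coloring [2], [3]. If Alice may send a quantum state, colorings are replaced by orthogonal representations [1].

For a single instance, a quantum message saves at most an exponential amount of communication. Indeed, a $d$-dimensional quantum code yields a classical code with at most $9^d$ messages (Remark 2). This conversion gives no useful bound on the rate per instance when long blocks are encoded together. In this work we show that no such bound exists.

### A. Problem Formulation: Classical and quantum settings

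Let $(X_i,Y_i)$, $i\in[m]=\{1,\dots,m\}$, be i.i.d. with p.m.f. $p_{XY}$ on a finite set $\mathcal X\times\mathcal Y$. We assume $p_X(x)>0$ for all $x$. Bob must output $f(X_i,Y_i)$ for every $i$. Logarithms are to base two.

**Definition 1.** *Confusion graph.* The graph $G^{(m)}$ has vertex set $\mathcal X^m$. Sequences $\mathbf x,\mathbf x'$ are adjacent if some $\mathbf y$ has positive joint probability with each of them and $f(x_i,y_i)\ne f(x_i',y_i)$ for some $i$. We call $G=G^{(1)}$ the $f$-confusion graph.

Following [1], a pair of distinct non-adjacent symbols $x,x'$ is of type C1 if no $y$ satisfies $p_{XY}(x,y)p_{XY}(x',y)>0$. Otherwise it is of type C2.

An orthogonal representation of the complement $\overline G$ assigns unit vectors in $\mathbb C^d$ to the vertices, so that vertices adjacent in $G$ receive orthogonal vectors. The least such $d$ is the orthogonal rank $\xi(\overline G)$. It is at most the chromatic number $\chi(G)$.

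We consider fixed length classical codes (FLC), binary prefix-free variable length classical codes (VLC), and fixed dimension quantum codes without shared entanglement. Their optimal rates are [1]–[3]

$$
R_{\rm FLC}=\lim_m\frac{\log\chi(G^{(m)})}{m},\quad
R_{\rm VLC}=\lim_m\frac{\min_c H(c(\mathbf X))}{m},\quad
R_{\rm quantum}=\lim_m\frac{\log\xi(\overline{G^{(m)}})}{m},
$$

where $c$ ranges over the colorings of $G^{(m)}$. Each limit is also the infimum over $m$. The single-instance rates are $R^{(1)}_{\rm FLC}=\log\chi(G)$ and $R^{(1)}_{\rm quantum}=\log\xi(\overline G)$. In particular,

$$R_{\rm VLC}\le R_{\rm FLC}\le R^{(1)}_{\rm FLC}.\tag{1}$$

### B. Related work

Meng and Ramamoorthy [1] determined when $G^{(m)}$ is a strong product or an OR product. They used this to exhibit three of the four combinations of single-instance and asymptotic advantage over FLC. The fourth, an advantage that appears only asymptotically, is marked as unknown in their Table I. Their largest separation uses the graphs $H_n$ of Briët et al. [4], for which $R_{\rm quantum}\le\log(n+1)$ and $R_{\rm FLC}\ge0.154n-1$. The work of [4] proves an exponential separation for entanglement-assisted source coding. Exponential single-instance separations go back to [5], [6]; see [7] for a recent example.

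Ciardo and Mottet [9] recently constructed graphs with quantum chromatic number three and arbitrarily large chromatic number, using reductions from hardness of approximation. Their classical bounds concern colorings and independent sets of the graph itself. Such bounds do not control the rate of a strong product, for which even the fractional chromatic number gives only an upper bound. Our proofs do not use [9].

We draw on the following known techniques.

- The classical lower bound is Haemers' rank bound [10]. The two basic low-rank matrices come from the polynomial method [11], with the rank estimate of Croot, Lev and Pach [12]. Closely related bounds appear in [13], [14].
- Replacing the terms of a low-rank group algebra element recursively is an idea from the storage codes of Barg, Schwartz and Yohananov [15].
- Linear codes are a classical source of resilient functions [16]. Lowering the relative degree of a Boolean function by composition goes back to Nisan and Szegedy [17].
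- The quantum code uses the twisted Fourier bases of [6]. It also iterates a known construction for lexicographic products [18], [19].
- Haviv [20] gave graphs with bounded fractional chromatic number whose complements have large orthogonal rank. To obtain equality with the chromatic number over $\mathbb C$, we use a product argument in the spirit of Hajnal [21].

### C. Contributions and Organization

Our main result is Theorem 1. For each $q\ge3$ and $\epsilon>0$, it gives a problem with uniform $X$ and all non-adjacent pairs of type C1 such that

$$R^{(1)}_{\rm FLC}=R^{(1)}_{\rm quantum}=\log q,\qquad R_{\rm FLC}\ge R_{\rm VLC}\ge\log q-\epsilon,\qquad R_{\rm quantum}\le1+\epsilon .$$

Thus the quantum rate stays bounded while the classical rates grow, and the same example settles the open case of [1]. Corollary 1 gives the corresponding improvement of [4]. Theorem 2 settles the open case with no assumption on the types of the non-adjacent pairs, with an exponential gap. Table I compares these results.

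**Table I.** Separations between the asymptotic quantum and FLC rates.

| Single-instance advantage | Non-adjacent pairs | $R_{\rm quantum}$ | $R_{\rm FLC}$ | Reference |
|---|---|---|---|---|
| Yes | arbitrary | $\le\log(n+1)$ | $\ge0.154n-1$ | [1], [4] |
| No | all C1 | $\le1+\epsilon$ | $\ge\log q-\epsilon$ | Theorem 1 |
| No | arbitrary | $\le\ell+1$ | $\ge2^\ell/6-1$ | Theorem 2 |

The main new step is to show that the parity of $k$ bits can be approximated, in a rank metric, by a formal sum of Boolean functions of real degree much smaller than $\sqrt k$.

Section II collects preliminaries. Section III constructs the base graph and proves the rank bound. Section IV studies orthogonal representations, and Section V derives the separations. Section VI concludes the paper. Proofs of standard facts appear in the appendices.

## II. Preliminaries

Graphs are finite and simple, and $\alpha(G)$ is the independence number. Two distinct sequences are adjacent in the strong product $G^{\boxtimes m}$ if they are equal or adjacent in every coordinate. They are adjacent in the OR product $G^{\lor m}$ if they are adjacent in some coordinate. The graph $F\times K_q$ has vertex set $V(F)\times[q]$, and $(u,i)$ is adjacent to $(v,j)$ if $(u,v)\in E(F)$ and $i\ne j$.

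**Proposition 1.** Let $G$ be an $f$-confusion graph.

(a) $G^{\boxtimes m}\subseteq G^{(m)}\subseteq G^{\lor m}$ [1].

(b) If $G$ is neither complete nor edgeless, then $G^{(m)}=G^{\boxtimes m}$ for all $m$ if and only if all non-adjacent pairs are of type C1 [1, Theorem 1].

(c) $\lim_m\chi(G^{\lor m})^{1/m}$ equals the fractional chromatic number $\chi_f(G)$. This holds for every graph [23, Corollary 3.4.3].

**Definition 2.** A matrix over $\mathbb F_2$ indexed by $V(G)$ *fits* $G$ if its diagonal entries are one and its entries at distinct non-adjacent pairs are zero. Let $\mu(G)$ be the least rank of such a matrix, divided by $|V(G)|$.

The following form of Haemers' bound is proved in Appendix A.

**Proposition 2.** For every graph $G$, we have $\chi(G^{\boxtimes m})\ge\mu(G)^{-m}$. If $G$ is the $f$-confusion graph and $p_X$ is uniform, then $R_{\rm VLC}\ge-\log\mu(G)$.

Let $\Gamma$ be a finite vector space over $\mathbb F_2$. Its group algebra $\mathbb F_2[\Gamma]$ consists of the formal sums $a=\sum_{g\in\Gamma}a_g[g]$ with $a_g\in\mathbb F_2$, multiplied by the rule $[g][h]=[g+h]$. Note that $[g]+[h]$ and $[g+h]$ are different elements. Multiplication by $a$ has the matrix $(a_{g+h})_{g,h\in\Gamma}$. We write $\operatorname{rk}(a)$ for the rank of this matrix divided by $|\Gamma|$. Then

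$$\operatorname{rk}(a+b)\le\operatorname{rk}(a)+\operatorname{rk}(b),\qquad \operatorname{rk}(ab)\le\min\{\operatorname{rk}(a),\operatorname{rk}(b)\}.\tag{2}$$

For a map $\theta:\Gamma\to\Gamma'$, put $\theta a=\sum_g a_g[\theta(g)]$. We have

$$\operatorname{rk}(\theta a)=\operatorname{rk}(a)\quad\text{if $\theta$ is affine and injective.}\tag{3}$$

Indeed, if $\theta$ is linear and injective, the matrix of $\theta a$ is block diagonal, with one copy of the matrix of $a$ for each coset of $\theta(\Gamma)$. A translation multiplies by an invertible element.

We write $|v|$ for Hamming weight and $\mathbf 1$ for the all-ones vector. Let $\mathcal B_n$ be the vector space of all functions $\mathbb F_2^n\to\mathbb F_2$. Let $\mathcal A_n$ be the subspace of functions with $g(0)=0$. Let $\mathcal S_n$ be the set of functions in $\mathcal A_n$ that are balanced, i.e., take both values equally often. The next proposition is proved in Appendix B.

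**Proposition 3.**

(a) For integers $1\le t\le k$, there is a set $\mathcal V\subseteq\{v\in\mathbb F_2^k:|v|<t\}$ such that
$$\operatorname{rk}\Big([\mathbf 1]+\sum_{v\in\mathcal V}[v]\Big)\le2e^{-t^2/(2k)}.$$

(b) Let $\ell\ge2$ and $L=2^\ell$. Then $|\mathcal S_\ell|$ is odd, and in $\mathbb F_2[\mathcal A_\ell]$ we have
$$\operatorname{rk}\Big([0]+\sum_{g\in\mathcal S_\ell}[g]\Big)\le2e^{-L/8}.$$

## III. Structure of the base graph

For $h\in\mathcal B_n$ and $v\in\mathbb F_2^n$, let

$$\hat h(v)=2^{-n}\sum_z(-1)^{h(z)+v\cdot z},\qquad \deg h=\max\{|v|:\hat h(v)\ne0\}.$$

Thus $\deg h$ is the degree of $(-1)^h$ as a *real* multilinear polynomial in the variables $(-1)^{z_i}$. The parity function $\pi_n(z)=z_1+\dots+z_n$ has degree $n$.

For $h\in\mathcal B_n$ and $g_1,\dots,g_n\in\mathcal B_s$, let $h(g_1,\dots,g_n)\in\mathcal B_{ns}$ be the function $h(g_1(z^1),\dots,g_n(z^n))$ of $n$ disjoint blocks $z^i\in\mathbb F_2^s$. Multiplication and substitution of real polynomials give

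$$\deg(h+h')\le\deg h+\deg h',\qquad \deg h(g_1,\dots,g_n)\le\deg h\cdot\max_i\deg g_i.\tag{4}$$

**Definition 3.** *The graph $F_{k,D}$.* For integers $0\le D<k$, the graph $F_{k,D}$ has vertex set $\mathcal B_k$. Two functions $g,g'$ are adjacent if $\deg(g+g'+\pi_k)\le D$.

There are no loops because $D<k$, and $0$ is adjacent to $\pi_k$. We will see in Section IV that this graph has an efficient quantum code when $D$ is small compared with $\sqrt k$. Here we show that $\mu(F_{k,D})$ can be small in that range.

**Definition 4.** A function $h\in\mathcal B_n$ is *$(D,\eta)$-reducible* if $\operatorname{rk}([h]+u)\le\eta$ for some $u\in\mathbb F_2[\mathcal B_n]$ supported on functions of degree at most $D$. Here $D$ need not be an integer.

Every $h$ is $(\deg h,0)$-reducible. By (3), reducibility is preserved when variables are renamed or unused variables are added.

**Lemma 1.** If $h_i\in\mathcal B_n$ is $(D_i,\eta_i)$-reducible for $i=1,2$, then $h_1+h_2$ is $(D_1+D_2,\eta_1+\eta_2)$-reducible.

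*Proof.* Let $u_1,u_2$ be as in Definition 4. By (4), $u_1u_2$ is supported on functions of degree at most $D_1+D_2$. In characteristic two,
$$[h_1+h_2]+u_1u_2=([h_1]+u_1)[h_2]+u_1([h_2]+u_2).$$
The claim follows from (2). ∎

Proposition 3(a) reduces parity only to degree a large multiple of $\sqrt k$, if the error is to be small. The next lemma lowers the ratio of degree to number of variables by a factor $3/4$, at a doubly exponentially small cost.

**Lemma 2.** If $\pi_n$ is $(D,\eta)$-reducible, then $\pi_{40n^2}$ is $(30nD,\ \eta+2^{-2^n})$-reducible.

*Proof.* Let $s=40n$. Let $\mathcal F\subseteq\mathcal B_n$ be a set of functions of degree at most $D$ with $\operatorname{rk}([\pi_n]+\sum_{h\in\mathcal F}[h])\le\eta$.

*Step 1: inner functions.* There is a matrix $\Lambda\in\mathbb F_2^{6n\times s}$ with $|\Lambda^Tw|\ge10n$ for all $w\ne0$. Indeed, by Hoeffding's inequality, a uniformly random matrix fails with probability at most $2^{6n}e^{-s/8}=(64e^{-5})^n<1$. The rows of such a matrix are linearly independent.

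For $0\le i\le n$, put $\ell_i=n+5i$ and $L_i=2^{\ell_i}$. For $i\in[n]$, let $\Lambda_i$ consist of the first $\ell_i$ rows of $\Lambda$, and define

$$\mathcal G_i=\{\pi_s+g\circ\Lambda_i:g\in\mathcal S_{\ell_i}\},\qquad c_i=[\pi_s]+\sum_{g\in\mathcal G_i}[g].$$

Since $\Lambda_i$ is surjective, the affine map $g\mapsto\pi_s+g\circ\Lambda_i$ is injective. By (3) and Proposition 3(b), $c_i$ has an even number of terms, and

$$\operatorname{rk}(c_i)\le2e^{-L_i/8},\qquad|\mathcal G_i|\le2^{L_i}.$$

A balanced $g$ has $\hat g(0)=0$, so
$$(-1)^{\pi_s(z)+g(\Lambda_iz)}=\sum_{w\ne0}\hat g(w)(-1)^{(\mathbf 1+\Lambda_i^Tw)\cdot z}.$$
Each vector $\mathbf 1+\Lambda_i^Tw$ in this sum has weight at most $30n$. Hence every member of $\mathcal G_i$ has degree at most $30n$.

*Step 2: substitution, one block at a time.* For $0\le i\le n$, define
$$u_i=\sum_{h\in\mathcal F}\ \sum_{g_1\in\mathcal G_1,\dots,g_i\in\mathcal G_i}\big[h(g_1,\dots,g_i,\pi_s,\dots,\pi_s)\big]\in\mathbb F_2[\mathcal B_{ns}].$$
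By (4), $u_n$ is supported on functions of degree at most $30nD$. The map $h\mapsto h(\pi_s,\dots,\pi_s)$ is linear and injective, and sends $\pi_n$ to $\pi_{ns}$. So (3) gives $\operatorname{rk}([\pi_{ns}]+u_0)\le\eta$.

Fix $i\in[n]$. The element $u_{i-1}+u_i$ is the sum, over all tuples $(h,g_1,\dots,g_{i-1})$, of the elements $\theta c_i$, where
$$\theta(g)=h(g_1,\dots,g_{i-1},g,\pi_s,\dots,\pi_s).$$
A Boolean function is affine over $\mathbb F_2$ in any one of its arguments. Therefore $\theta(g)=A_0+A_1\,g(z^i)$, where $A_0$ and $A_1$ are functions of the blocks other than $z^i$ and do not depend on $g$. There are two cases.

- If $A_1$ is not identically zero, then $\theta$ is affine and injective, so $\operatorname{rk}(\theta c_i)=\operatorname{rk}(c_i)$.
- If $A_1$ is identically zero, then $\theta c_i$ is a sum of an even number of copies of $[A_0]$, so it vanishes.

*Step 3: the total error.* We have $|\mathcal F|\le2^{L_0}$ and $L_j=32^jL_0$. So the number of tuples is at most $2^{L_0+\dots+L_{i-1}}\le2^{L_i/31}$. Using $\frac{\log e}{8}-\frac1{31}>\frac18$ and $L_i/8\ge4i\,2^n$, we obtain
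$$\operatorname{rk}(u_{i-1}+u_i)\le2^{L_i/31}\cdot2e^{-L_i/8}\le2^{1-L_i/8}\le2^{-2^n-i}.$$
Summing over $i$ and using (2) gives $\operatorname{rk}([\pi_{ns}]+u_n)\le\eta+2^{-2^n}$. ∎

**Proposition 4.** For all $\delta,\eta\in(0,1)$, there are integers $k$ and $D\ge0$ such that $D+1\le\delta\sqrt k$ and $\mu(F_{k,D})\le\eta$.

*Proof.* Fix positive integers $\kappa$ and $J$ such that $2e^{-\kappa^2/2}\le\eta/2$ and $(3/4)^J\kappa\le\delta/2$. Let $n_0$ be a large integer, let $n_{j+1}=40n_j^2$, and put
$$n=n_J,\qquad k=n^4,\qquad t=\kappa n^2,\qquad D=\lceil\delta n^2/2\rceil+n.$$
Since $J$ is fixed, $k$ is a polynomial in $n_0$. We may therefore choose $n_0$ so large that

$$t\le k,\qquad D+1\le\delta\sqrt k,\qquad 2^k\,kJ\,2^{-2^{n_0}}\le\eta/2.\tag{5}$$

The function $\pi_{n_0}$ is $(n_0,0)$-reducible. Applying Lemma 2 a total of $J$ times shows that $\pi_n$ is $\big((3/4)^Jn,\ J2^{-2^{n_0}}\big)$-reducible.

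For $v\in\mathbb F_2^k$, let $\lambda_v(z)=v\cdot z$. If $|v|<t$, then $\lambda_v$ is a sum of at most $t/n$ parities of $n$ variables and one parity of fewer than $n$ variables. Note that $(3/4)^Jt+n\le D$. By Lemma 1, there is an element $u_v$, supported on functions of degree at most $D$, such that
$$\operatorname{rk}([\lambda_v]+u_v)\le kJ2^{-2^{n_0}}.$$

Take $\mathcal V$ from Proposition 3(a), and put $u=\sum_{v\in\mathcal V}u_v$. Then
$$[\pi_k]+u=\Big([\pi_k]+\sum_{v\in\mathcal V}[\lambda_v]\Big)+\sum_{v\in\mathcal V}\big([\lambda_v]+u_v\big).$$
The map $v\mapsto\lambda_v$ is linear and injective, and $\lambda_{\mathbf 1}=\pi_k$. So the first term has normalized rank at most $2e^{-\kappa^2/2}\le\eta/2$. By (5), the same bound holds for the second term. Hence $\operatorname{rk}([\pi_k]+u)\le\eta$.

Finally, let $a=[\pi_k]([\pi_k]+u)=[0]+[\pi_k]u$. Since $\deg\pi_k>D$, the coefficient of $[0]$ in $a$ is one. Every other $g$ in the support of $a$ satisfies $\deg(g+\pi_k)\le D$. Thus the matrix of $a$ fits $F_{k,D}$, and $\operatorname{rk}(a)\le\eta$. ∎

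## IV. Orthogonal representations and quantum codes

A $d/r$-projective representation of $\overline G$ assigns $r$-dimensional subspaces of $\mathbb C^d$ to the vertices, so that vertices adjacent in $G$ receive orthogonal subspaces [22].

For $g\in\mathcal B_k$ and $v\in\mathbb F_2^k$, let $\psi_{g,v}\in\mathbb C^{2^k}$ have the entries $2^{-k/2}(-1)^{g(z)+v\cdot z}$, $z\in\mathbb F_2^k$. For each fixed $g$, these vectors form an orthonormal basis. Let
$$B=\{v\in\mathbb F_2^k:2|v|<k-D\}.$$

**Lemma 3.** Let $\delta\in(0,1)$ and $D+1\le\delta\sqrt k$.

(a) If $g,g'$ are adjacent in $F_{k,D}$ and $v,w$ lie in a common translate of $B$, then $\psi_{g,v}\perp\psi_{g',w}$.

(b) $\overline{F_{k,D}}$ has a $2^k/|B|$-projective representation, and $2^k/|B|\le2/(1-\delta)$.

*Proof.* For (a), put $h=g+g'+\pi_k$. The inner product equals $\hat h(\mathbf 1+v+w)$. Since $|v+w|<k-D$, the vector $\mathbf 1+v+w$ has weight greater than $D$. So this coefficient is zero.

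For (b), assign to $g$ the span of $\{\psi_{g,v}:v\in B\}$ and apply (a). At most $D+1$ weights $i$ satisfy $k-D\le2i\le k+D$, and $\binom ki\le2^k/\sqrt k$ for each of them. Exactly half of the remaining vectors lie in $B$. Hence $|B|\ge(1-\delta)2^{k-1}$. ∎

The next lemma turns a projective representation into a block code. The state built from the first $j-1$ symbols is stored inside the subspace that encodes the $j$-th symbol.

**Lemma 4.** If $G$ has an edge and $\overline G$ has a $d/r$-projective representation, then
$$\xi(\overline{G^{\boxtimes m}})\le(d+1)(d/r)^m\quad\text{for all }m\ge1.$$

*Proof.* Choose isometries $U_x:\mathbb C^r\to\mathbb C^d$ onto the subspaces, so that $U_x^\dagger U_{x'}=0$ for adjacent $x,x'$. Put $d_0=1$, $b_j=\lceil d_{j-1}/r\rceil$ and $d_j=db_j$. Fix isometries $\iota_j:\mathbb C^{d_{j-1}}\to\mathbb C^r\otimes\mathbb C^{b_j}$. Define the isometries $W_{j,x}=(U_x\otimes I)\iota_j$ and the unit vectors
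$$\phi(\mathbf x)=W_{m,x_m}\cdots W_{1,x_1}\,1\in\mathbb C^{d_m}.$$

Let $\mathbf x,\mathbf x'$ be adjacent in $G^{\boxtimes m}$, and let $j$ be the last coordinate in which they differ. In $\langle\phi(\mathbf x),\phi(\mathbf x')\rangle$, the isometries with index greater than $j$ cancel. Since $x_j$ and $x_j'$ are adjacent, $W_{j,x_j}^\dagger W_{j,x'_j}=0$. So the inner product vanishes.

As $G$ has an edge, $d/r\ge2$. Therefore $d_j+d\le(d/r)d_{j-1}+2d\le(d/r)(d_{j-1}+d)$, and the bound follows by induction. ∎

**Remark 1.** The proof uses the fact that the last differing coordinate is an edge of $G$. This can fail when some non-adjacent pairs are of type C2.

**Remark 2.** The *sign pattern* of a vector in $\mathbb C^d$ lists the signs, in $\{-,0,+\}$, of its $2d$ real coordinates. Two unit vectors with the same pattern have an inner product with positive real part. Hence $\chi(G)\le9^{\xi(\overline G)}$; see [8] for a bound of this type. Consequently, repeating a single-instance quantum code cannot give more than an exponential advantage.

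We now remove the single-instance advantage while keeping $\mu$ small.

**Lemma 5.** Let $q\ge2$ and $G=F\times K_q$.

(a) If $\chi(F)>9^{q^2}$, then $\xi(\overline G)=\chi(G)=q$.

(b) $\mu(G)\le\mu(F)+1/q$.

*Proof.* For (a), the second coordinate is a coloring, so $\xi(\overline G)\le\chi(G)\le q$. Suppose that $\phi$ is an orthogonal representation of $\overline G$ in $\mathbb C^d$ with $d<q$. Label $u\in V(F)$ by the sign patterns of $\phi(u,1),\dots,\phi(u,q)$. There are at most $9^{dq}<\chi(F)$ labels, so two adjacent vertices $u,v$ have the same label. The $q\times q$ matrix with entries $\langle\phi(u,i),\phi(v,j)\rangle$ is then diagonal, with nonzero diagonal entries. But its rank is at most $d$, a contradiction.

For (b), let $M$ be a matrix of least rank that fits $F$, and let $E$ be the $q\times q$ all-ones matrix. Over $\mathbb F_2$,
$$I\otimes I+(M+I)\otimes(E+I)=M\otimes(E+I)+I\otimes E.$$
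The left side fits $G$, because $M+I$ and $E+I$ are supported on the edges of $F$ and $K_q$. The right side has rank at most $q\operatorname{rank}(M)+|V(F)|$. ∎

## V. Analyzing the behavior of the quantum advantage

### A. No single-instance advantage, but bounded quantum rate and unbounded classical rate

**Theorem 1.** For every integer $q\ge3$ and every $\epsilon>0$, there is a finite vertex-transitive graph $G$ with the following property. Let $(f,p_{XY})$ have confusion graph $G$, with all non-adjacent pairs of type C1. Then

(a) $R^{(1)}_{\rm FLC}=R^{(1)}_{\rm quantum}=\log q$;

(b) $\log q-\epsilon\le R_{\rm FLC}\le\log q$, and the same bounds hold for $R_{\rm VLC}$ if $p_X$ is uniform;

(c) $1\le R_{\rm quantum}\le1+\epsilon$.

Such a pair $(f,p_{XY})$ exists with $p_X$ uniform and $f(x,y)=x$.

*Proof.* Put $\delta=1-2^{-\epsilon}$ and choose $0<\eta<\min\{9^{-q^2},(2^\epsilon-1)/q\}$. Let $F=F_{k,D}$ be given by Proposition 4, and let $G=F\times K_q$. This is a Cayley graph of $\mathcal B_k\times\mathbb Z_q$, and it is neither complete nor edgeless. By Proposition 1(b), $G^{(m)}=G^{\boxtimes m}$.

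For (a), Proposition 2 gives $\chi(F)\ge1/\eta>9^{q^2}$. Now apply Lemma 5(a).

For (b), Lemma 5(b) gives $\mu(G)\le\eta+1/q\le2^\epsilon/q$. The lower bounds follow from Proposition 2, and the upper bounds from (1).

For (c), assign to $(g,i)$ the subspace that Lemma 3(b) assigns to $g$. This is a $d/r$-projective representation of $\overline G$ with $d/r\le2/(1-\delta)=2^{1+\epsilon}$. Lemma 4 gives the upper bound. An edge of $G$ yields a clique of size $2^m$ in $G^{\boxtimes m}$, which gives the lower bound.

For the last assertion, let $Y$ be a uniformly random edge of $G$ and let $X$ be a uniformly random endpoint of $Y$. With $f(x,y)=x$, the confusion graph is $G$ and all non-adjacent pairs are of type C1. Since $G$ is regular, $X$ is uniform. ∎

In this last example $H(X|Y)=1$. So the zero-error quantum rate is within $\epsilon$ of the conditional entropy, while the zero-error classical rates grow without bound with $q$.

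**Remark 3.** The term $\epsilon$ cannot be removed from (c). For the Lovász number $\vartheta$, we have $R_{\rm quantum}\ge\log\vartheta(\overline G)$ [1], and $\vartheta(\overline G)>2$ whenever $G$ contains an odd cycle [25]. Thus $R_{\rm quantum}\le1$ forces $G$ to be bipartite, and then $R_{\rm FLC}\le1$.

The same graphs separate entanglement-assisted from classical source coding. Following [4], let $\chi^*(G)$ be the least $t$ for which there are a density matrix $\rho$ and positive semidefinite matrices $\rho_x^i$, $i\in[t]$, with the following two properties: $\sum_i\rho_x^i=\rho$ for all $x$, and $\rho_x^i\rho_{x'}^i=0$ for all $i$ and all adjacent $x,x'$. The entangled Witsenhausen rate is $R^*(G)=\lim_m\frac1m\log\chi^*(G^{\boxtimes m})$.

**Corollary 1.** The graph constructed in Theorem 1 satisfies $R^*(G)\le1+\epsilon$. Hence the classical Witsenhausen rate $\lim_m\frac1m\log\chi(G^{\boxtimes m})$ is not bounded by any function of $R^*(G)$.

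*Proof.* Let $t=\lceil km(2^k/|B|)^m\rceil$. A given point of $(\mathbb F_2^k)^m$ is missed by $t$ independent uniform translates of $B^m$ with probability at most $e^{-km}<2^{-km}$. So $(\mathbb F_2^k)^m$ can be partitioned into sets $C_1,\dots,C_t$, each contained in a translate of $B^m$.

For a sequence $\mathbf x$ whose first components are $g_1,\dots,g_m$, let $\rho^i_{\mathbf x}$ be $2^{-km}$ times the projector onto the span of
$$\{\psi_{g_1,v_1}\otimes\dots\otimes\psi_{g_m,v_m}:(v_1,\dots,v_m)\in C_i\}.$$
These matrices sum to $2^{-km}I$. If $\mathbf x,\mathbf x'$ are adjacent, then $g_j$ and $g_j'$ are adjacent in $F$ for some $j$. Lemma 3(a), applied in that coordinate, gives $\rho^i_{\mathbf x}\rho^i_{\mathbf x'}=0$. Thus $\chi^*(G^{\boxtimes m})\le t$, and $R^*(G)\le\log(2^k/|B|)\le1+\epsilon$. ∎

### B. No single-instance advantage, but exponential advantage for arbitrary non-adjacent pairs

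**Theorem 2.** For every integer $\ell\ge6$, there is a finite graph $G$ such that every $(f,p_{XY})$ with confusion graph $G$ satisfies
$$R^{(1)}_{\rm FLC}=R^{(1)}_{\rm quantum},\qquad R_{\rm quantum}\le\ell+1<\frac{2^\ell}{6}-1\le R_{\rm FLC}.$$

*Proof.* Put $L=2^\ell$ and $q=2^{L-1}$. Let $\Omega$ be the graph on $\mathcal A_\ell$ in which $g,g'$ are adjacent if $g+g'$ is balanced. It has $q$ vertices. The vectors $L^{-1/2}((-1)^{g(z)})_z$ show that $\xi(\overline\Omega)\le L$. By Proposition 3(b), $\mu(\Omega)\le2e^{-L/8}$.

Let $s=9^{q^2}$, and let $N$ be the Kneser graph on the $s$-subsets of $[3s]$, in which disjoint sets are adjacent. Then $\chi_f(N)\le3$, and $\chi(N)=s+2$ by Lovász's theorem [24]. Put $T=N\times K_q$, and let $G$ be the disjoint union of $\Omega$ and $T$. By Lemma 5(a),
$$q=\xi(\overline T)\le\xi(\overline G)\le\chi(G)\le q.$$
So the single-instance rates agree.

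By Proposition 1(a), $\Omega^{\boxtimes m}$ is a subgraph of $G^{(m)}$. Proposition 2 then gives $R_{\rm FLC}\ge(L/8)\log e-1\ge L/6-1$. This exceeds $\ell+1$ for $\ell\ge6$.

The projection from $T$ to $N$ preserves edges, so $\chi_f(T)\le3$. By Proposition 1(c), there is a constant $C\ge1$ with $\chi(T^{\lor j})\le CL^j$ for all $j$. Partition $V(G)^m$ into $2^m$ classes according to which coordinates lie in $\Omega$. Within a class, tensor the vectors of the $\Omega$-coordinates with a basis vector for the color of the $T$-coordinates. This uses dimension at most $CL^m$, and sequences in the class that are adjacent in $G^{\lor m}$ receive orthogonal vectors. Placing the classes in mutually orthogonal spaces gives
$$\xi(\overline{G^{(m)}})\le\xi(\overline{G^{\lor m}})\le C(2L)^m.$$
Hence $R_{\rm quantum}\le\ell+1$. ∎

## VI. Conclusions and Future Work

We showed that a quantum advantage in zero-error function computation can arise from block coding alone. When the $m$-instance confusion graph is a strong product, the quantum rate can be arbitrarily close to one while the FLC and VLC rates are arbitrarily large.

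Two questions remain. First, the alphabet in Theorem 1 has size $q2^{2^k}$ with $k$ large, so the classical rate grows far more slowly with $|\mathcal X|$ than it does for the graphs $H_n$. We do not know how fast it can grow when the quantum rate is bounded. Second, our separation for OR products is only exponential, and we do not know whether a larger one is possible there.

## References

[1] R. Meng and A. Ramamoorthy, "Quantum advantage in zero-error function computation with side information," arXiv:2402.01549 (version including variable length codes).

[2] H. Witsenhausen, "The zero-error side information problem and chromatic numbers," *IEEE Trans. Inf. Theory*, 1976.

[3] N. Alon and A. Orlitsky, "Source coding and graph entropies," *IEEE Trans. Inf. Theory*, 1996.

[4] J. Briët, H. Buhrman, M. Laurent, T. Piovesan, and G. Scarpa, "Entanglement-assisted zero-error source-channel coding," *IEEE Trans. Inf. Theory*, 2015.

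[5] H. Buhrman, R. Cleve, and A. Wigderson, "Quantum vs. classical communication and computation," *STOC*, 1998.

[6] G. Brassard, R. Cleve, and A. Tapp, "Cost of exactly simulating quantum entanglement with classical communication," *Phys. Rev. Lett.*, 1999.

[7] J. A. Zeiss, "Optimal entanglement-assisted source coding under a balanced-difference promise," arXiv:2609.15757.

[8] P. J. Cameron, A. Montanaro, M. W. Newman, S. Severini, and A. Winter, "On the quantum chromatic number of a graph," *Electron. J. Combin.*, 2007.

[9] L. Ciardo and A. Mottet, "On the quantum chromatic gap II," arXiv:2610.40571.

[10] W. Haemers, "An upper bound for the Shannon capacity of a graph," *Colloq. Math. Soc. János Bolyai*, vol. 25, 1978.

[11] P. Frankl and R. M. Wilson, "Intersection theorems with geometric consequences," *Combinatorica*, 1981.

[12] E. Croot, V. F. Lev, and P. P. Pach, "Progression-free sets in $\mathbb Z_4^n$ are exponentially small," *Ann. of Math.*, 2017.

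[13] A. Golovnev and I. Haviv, "The (generalized) orthogonality dimension of (Kneser) graphs: bounds and applications," *CCC*, 2021.

[14] F. Ihringer and H. Tanaka, "The independence number of the orthogonality graph in dimension $2^k$," *Combinatorica*, 2019.

[15] A. Barg, M. Schwartz, and L. Yohananov, "Storage codes on coset graphs with asymptotically unit rate," *Combinatorica*, 2024.

[16] B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich, and R. Smolensky, "The bit extraction problem or $t$-resilient functions," *FOCS*, 1985.

[17] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Comput. Complexity*, 1994.

[18] T. Cubitt, L. Mančinska, D. E. Roberson, S. Severini, D. Stahlke, and A. Winter, "Bounds on entanglement-assisted source-channel coding via the Lovász $\vartheta$ number and its variants," *IEEE Trans. Inf. Theory*, 2014.

[19] I. Haviv, "Approximating the orthogonality dimension of graphs and hypergraphs," *MFCS*, 2019.

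[20] I. Haviv, "Topological bounds on the dimension of orthogonal representations of graphs," arXiv:1811.11488.

[21] A. Hajnal, "The chromatic number of the product of two $\aleph_1$-chromatic graphs can be countable," *Combinatorica*, 1985.

[22] L. Mančinska and D. E. Roberson, "Quantum homomorphisms," *J. Combin. Theory Ser. B*, 2016.

[23] E. R. Scheinerman and D. H. Ullman, *Fractional Graph Theory*. Wiley, 1997.

[24] L. Lovász, "Kneser's conjecture, chromatic number, and homotopy," *J. Combin. Theory Ser. A*, 1978.

[25] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, 1979.

## Appendix A. Proof of Proposition 2

Let $M$ fit $G$ and have rank $\mu(G)|V(G)|$. Two distinct non-adjacent vertices of $G^{\boxtimes m}$ are distinct and non-adjacent in some coordinate. So $M^{\otimes m}$ fits $G^{\boxtimes m}$, and its restriction to an independent set is an identity matrix. Hence
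$$\alpha(G^{\boxtimes m})\le\mu(G)^m|V(G)|^m,$$
which gives $\chi(G^{\boxtimes m})\ge\mu(G)^{-m}$.

Every color class of a coloring $c$ of $G^{(m)}$ is independent in $G^{\boxtimes m}$. If $p_X$ is uniform, each color therefore has probability at most $\mu(G)^m$. Thus $H(c(\mathbf X))\ge-m\log\mu(G)$. ∎

## Appendix B. Proof of Proposition 3

For integers $0\le b<N$, consider the polynomial
$$p(v)=\sum_{S\subseteq[N],\,|S|\le b}\ \prod_{i\in S}v_i$$
over $\mathbb F_2$, and let $a=\sum_{v\in\mathbb F_2^N}p(v)[v]$. We have $p(0)=1$. For $|v|=w\ge1$, Pascal's rule gives
$$p(v)\equiv\sum_{i=0}^b\binom wi\equiv\binom{w-1}{b}\pmod 2.$$

Every monomial of $p(u+v)$ is multilinear and has degree at most $b/2$ in $u$ or in $v$. Grouping the monomials by that factor writes the matrix $(p(u+v))_{u,v}$ as a sum of at most $2\sum_{i\le b/2}\binom Ni$ matrices of rank at most one. By Hoeffding's inequality,

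$$\operatorname{rk}(a)\le2\exp\Big(-\frac{(N-b)^2}{2N}\Big).\tag{6}$$

For (a), take $N=k$ and $b=k-t$. Every nonzero $v$ in the support of $a$ has $|v|>k-t$. So $[\mathbf 1]a$ has the required form, and (6) gives the bound.

For (b), identify $\mathcal A_\ell$ with $\mathbb F_2^{L-1}$ by listing the values at nonzero points, and take $N=L-1$ and $b=L/2-1$. By Lucas' theorem, $\binom{w-1}{L/2-1}$ is odd exactly when $L/2$ divides $w$. For $1\le w\le L-1$, this means $w=L/2$. So $a=[0]+\sum_{g\in\mathcal S_\ell}[g]$, and (6) gives $\operatorname{rk}(a)\le2e^{-L/8}$. Lucas' theorem also shows that $|\mathcal S_\ell|=\binom{L-1}{L/2}$ is odd. ∎
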